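# Adaptivity of pointwise combinations of linear estimators in Besov and mixed smooth Besov spaces: exact rates and curse of dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

The advantage of deep learning over kernel methods on Besov spaces is usually established through a lower bound for linear estimators. That bound does not apply once several linear estimators are combined by a nonlinear rule, and $O(\log n)$ of them are known to close the gap. We ask how many are needed. For arbitrary pointwise combinations of $k$ linear estimators, we determine the minimax risk on a bounded ball of $B^s_{p,q}$, $p<2$, up to constants that depend on neither $k$ nor the sample size $n$. Every fixed $k$ loses to deep learning by a power of $n$, and the optimal rate is attained exactly when $k\ge \log\log n/\log\gamma-O(1)$, where $\gamma=s/(d(1/p-1/2))$. In the mixed smooth Besov space the exponent for each $k$ is independent of the dimension $d$. However, attaining the optimal rate up to a constant takes $\Theta((\log n)^{d-1})$ linear estimators, so the dimension reappears in their number.

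## 1 Introduction

One explanation for the success of deep learning is that it adapts to the local smoothness of the target. Suzuki (2019) made this precise in the Besov space $B^s_{p,q}([0,1]^d)$. For $s>d(1/p-1/2)_+$, least squares over sparse ReLU networks attains the minimax rate $n^{-2s/(2s+d)}$ up to logarithms. For $p<2$, linear estimators such as kernel ridge regression are polynomially slower (Donoho & Johnstone, 1998; Zhang et al., 2002). Suzuki also showed that networks attain a dimension-free exponent in the mixed smooth Besov space. The network bounds have since been refined (Yang & Fan, 2026), and comparison with linear estimators has become the standard way to express the advantage (Imaizumi & Fukumizu, 2019; Hayakawa & Suzuki, 2020; Suzuki & Nitanda, 2021).

The class of linear estimators is fragile, however. It does not contain a clipped kernel ridge regression, or a rule that switches locally between two bandwidths. At the other extreme, Lepski, Mammen & Spokoiny (1997) attained the minimax rate by choosing at each point among $O(\log n)$ kernel smoothers. Related procedures include pointwise aggregation (Belomestny & Spokoiny, 2007), multivariate pointwise selection (Goldenshluger & Lepski, 2008), and spatially adaptive in-context estimation by transformers (arXiv:2612.17155). For piecewise Lipschitz targets, Arias-Castro & Donoho (2009) showed that composing median filters at two scales already beats linear filtering. As far as we know, no earlier work gives the best risk attainable with a prescribed number of linear estimators and an arbitrary pointwise rule.

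In this paper we treat that number as the resource. Our contributions are as follows.

- **(i)** In the Besov space we find the exact order of the risk for all $k$ and $n$, including the logarithmic factor. The result covers the whole range $0<p<2$, $s>d(1/p-1/2)$ of Suzuki's separation. It extends the linear lower bound to a much larger class, and it reduces the number of smoothers needed from $\log n$ to $\log\log n$. See Table 1.
- **(ii)** In the mixed smooth Besov space we find the exponent for each $k$, and show that order $(\log n)^{d-1}$ linear estimators are necessary and sufficient for the minimax rate. See Table 2.

**Table 1.** Order of the squared $L^2$ risk for $d=s=p=1$. The minimax rate is $n^{-2/3}$.

| Linear | $k=1$ | $k=2$ | $k=3$ | Deep learning |
|---|---|---|---|---|
| $n^{-1/2}$ | $n^{-1/2}$ | $n^{-3/5}(\log n)^{1/5}$ | $n^{-7/11}(\log n)^{3/11}$ | $\tilde O(n^{-2/3})$ |

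**Table 2.** Number of linear estimators combined at each point.

| Function class | Classical procedures | Necessary and sufficient (this work) |
|---|---|---|
| Besov | $O(\log n)$ (Lepski's method) | $\log\log n/\log\gamma+O(1)$ |
| m-Besov | $O((\log n)^d)$ (tensor wavelet thresholding) | $\Theta((\log n)^{d-1})$ |

## 2 Set up of function spaces and estimators

Let $\Omega=[0,1]^d$ and $r=\lfloor s\rfloor+1$. Let $w_{r,p}(f,t)=\sup_{|h|\le t}\|\Delta_h^rf\|_p$ be the modulus of smoothness, where a difference is set to zero if it involves points outside $\Omega$. For $I\subset\{1,\dots,d\}$, the mixed modulus $w^I_{r,p}(f,\mathbf t)$ is defined in the same way, with an $r$-th difference of step at most $t_i$ in each coordinate $i\in I$. We use the following dyadic quasi-norms, which are equivalent to those in Suzuki (2019):

$$\|f\|_{B^s_{p,q}}=\|f\|_p+\big\|(2^{sj}w_{r,p}(f,2^{-j}))_{j\ge0}\big\|_{\ell^q},$$

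$$\|f\|_{MB^s_{p,q}}=\sum_I\big\|(2^{s|\mathbf j|}w^I_{r,p}(f,2^{-\mathbf j}))_{\mathbf j\in\mathbb N_0^I}\big\|_{\ell^q}.$$

Here $|\mathbf j|=\sum_i|j_i|$, and the term $I=\emptyset$ is $\|f\|_p$. Fix $F\ge1$. Let $\mathcal F$ and $\mathcal F_{\rm mix}$ be the unit balls of the Besov and mixed smooth (m-Besov) spaces, intersected with $\{\|f\|_\infty\le F\}$.

We observe $y_t=f(x_t)+\xi_t$ for $t=1,\dots,n$. The $x_t$ are uniform on $\Omega$, $\xi_t\sim N(0,\sigma^2)$ with $\sigma>0$, and all these variables are independent. Write $X=(x_t)_t$ and $Y=(y_t)_t$.

**Definition 1.** An estimator is a *$k$-fold combination* if

$$\hat f(x)=\Psi\big(x,X,\hat g_1(x),\dots,\hat g_k(x)\big),\qquad \hat g_l(x)=\sum_{t=1}^nw_{l,t}(x,X)\,y_t,$$

for some measurable $\Psi$ and $w_{l,t}$. For a class $\mathcal G$, let

$$\mathcal R_k(\mathcal G)=\inf_{\hat f:\ k\text{-fold}}\ \sup_{f\in\mathcal G}\mathrm E\|\hat f-f\|_2^2 .$$

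No locality or regularity is required of the weights or of $\Psi$. The definition covers:

- Lepski's rule with $k$ bandwidths;
- any fixed gating network applied to $k$ kernel ridge regressions;
- one layer of $k$ attention heads, with scores depending on the inputs only and values linear in the labels, followed by any network at the query.

It does not cover rules that consult the labels in other ways, such as global cross-validation. For $k\ge n$ it covers every estimator, so $\mathcal R_n$ is the minimax risk.

Throughout, $0<p<2$ and $\delta=1/p-1/2$. The constants in $\lesssim$ and $\asymp$, and the threshold $n_0$, depend only on $d,s,p,q,F,\sigma$. **They never depend on $k$.**

## 3 Estimation error analysis

### 3.1 Estimation error in Besov spaces

Put $a=s/d$ and assume $a>\delta$. Define

$$b=\max\{a-\delta,\ ap/2\},\qquad \gamma=\frac a\delta,\qquad \mu=\frac2{2-p},$$

so that $0<b<a$ and $\gamma,\mu>1$. Further let

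$$H_k=\frac{\gamma^{k-1}-1}{\gamma-1},\qquad G_k=\gamma^{k-1}+\mu H_k,$$

$$\alpha_k=\frac{2(a-b)}{(2a+1)(1+2bG_k)},\qquad \kappa_k=\frac{2bH_k}{1+2bG_k}.\tag{1}$$

Then $\alpha_k\asymp\gamma^{-k}$ and $0\le\kappa_k<1$.

**Theorem 1.** *Suppose that $0<p<2$, $0<q\le\infty$ and $s>d(1/p-1/2)$. For all $n\ge n_0$ and all $k\ge1$,*

$$\mathcal R_k(\mathcal F)\asymp n^{-\frac{2s}{2s+d}+\alpha_k}\,(1+\alpha_k\log n)^{\kappa_k}.$$

The proof is in Appendix A. For $k=1$ the rate is $n^{-2b/(2b+1)}$, which is the classical linear rate when $s>d/p$. Thus clipping, or any other pointwise post-processing of a single linear estimator, cannot improve that rate. Each additional estimator reduces the excess exponent by a factor that tends to $\gamma$.

**Corollary 1.** *Under the same assumptions, $\mathcal R_{k_n}(\mathcal F)=O(n^{-2s/(2s+d)})$ if and only if*

$$k_n\ge\frac{\log\log n}{\log\gamma}-O(1).$$

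*If $k_n\le(1-\eta)\log\log n/\log\gamma$ for a fixed $\eta\in(0,1)$, then for large $n$ the worst-case risk of every $k_n$-fold combination exceeds that of the deep network estimator of Suzuki (2019, Theorem 2) by a factor of at least $\exp(c(\log n)^\eta)$.*

This follows from $\alpha_k\asymp\gamma^{-k}$, since the network's risk is within a power of $\log n$ of the minimax rate.

The upper bound uses a simple estimator. Call $D$ *dyadic* if $D=2^{jd}$ with $j\in\mathbb N_0$, and let $\mathcal Q_D$ be the partition of $\Omega$ into $D$ equal cubes. Let $P_D$ be the orthogonal projection onto piecewise polynomials of coordinate degree $<r$ on $\mathcal Q_D$, with kernel $K_D$. Put $\hat g_D(x)=n^{-1}\sum_ty_tK_D(x,x_t)$ and

$$\hat f=\hat g_{D_1}+\sum_{i=1}^{k-1}\mathrm{soft}_{\tau_i}\big(\hat g_{D_{i+1}}-\hat g_{D_i}\big),\qquad \mathrm{soft}_\tau(u)=(u-\tau)_+-(-u-\tau)_+.\tag{2}$$

So $\Psi$ can be a ReLU network with one hidden layer of $2k$ units.

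Thresholding the detail between resolutions $D<D'$ costs about $(D'/n)^{1-p/2}D^{-ap}$. This leaves room to jump from $uD_*$ to about $u^\gamma D_*$, where $D_*=n^{1/(2a+1)}$, so the resolutions may grow doubly exponentially. Grids of a similar kind occur in batched bandits (Perchet et al., 2016).

The lower bound must exclude every other choice of weights, including weights that mix many scales. We place $k+1$ nested bumps at a point. Some nonzero combination of them is invisible to the $k$ linear estimators at that point, and we turn it into a hard testing problem at one of the scales. The logarithm comes from testing with unequal prior probabilities, as in Lepski (1990) and Brown & Low (1996).

### 3.2 Estimation error in mixed smooth Besov spaces

Let

$$M=(\log n)^{d-1},\qquad \varepsilon_{\rm mix}^2=n^{-\frac{2s}{2s+1}}M^{\frac{2(s+1/2-1/q)}{2s+1}}.$$

The second quantity is the minimax lower bound of Suzuki (2019, Theorem 4). See Neumann (2000) for tensor wavelet thresholding in related spaces.

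**Theorem 2.** *Suppose that $d\ge2$, $1\le p<2$, $p\le q\le\infty$ and $s>1/p-1/2$. There is a constant $C$ such that the following hold for $n\ge n_0$.*

1. *For all $k\ge1$, $\ \mathcal R_k(\mathcal F_{\rm mix})\gtrsim\varepsilon^2_{\rm mix}\,(1+M/k)^{2\delta/(2s+1)}$.*
2. *For all $k\ge CM$, $\ \mathcal R_k(\mathcal F_{\rm mix})\lesssim\varepsilon^2_{\rm mix}$.*
3. *For all $k\ge1$, with $\alpha_k$ given by (1) for $a=s$,*
$$n^{-\frac{2s}{2s+1}+\alpha_k}\lesssim\mathcal R_k(\mathcal F_{\rm mix})\lesssim n^{-\frac{2s}{2s+1}+\alpha_k}(\log n)^C.$$

The proof is in Appendix B. By part 3, the polynomial rate is that of the one-dimensional problem. By parts 1 and 2, the minimax rate itself requires order $(\log n)^{d-1}$ estimators, and this many suffice.

The reason is that $M$ differently shaped rectangles of the critical volume contain each point, and a sparse target may use any few of them. For the upper bound we threshold blocks of coefficients (cf. Hall et al., 1998). The size of a block is estimated by one random linear measurement, an idea from sketching (Alon et al., 1999).

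## 4 Conclusion

We measured the distance from linear estimators to deep learning by the number of linear estimators that must be combined at a point. The polynomial separation on Besov spaces survives every combination of a fixed number of them, and disappears at $\log\log n/\log\gamma$. Under mixed smoothness, the dimension leaves the exponent but governs the number needed for the exact minimax rate.

We assumed a uniform design and known smoothness. We did not determine the exact logarithmic factors in the m-Besov space for $k=o(M)$.

## A Proof of Theorem 1

Lemmas 2–6, and the bump functions $\phi_Q$, are in Appendix C. Write

$$D_*=n^{1/(2a+1)},\qquad\varepsilon^2=D_*^{-2a}=D_*/n,\qquad\rho_k=n^{\alpha_k}(1+\alpha_k\log n)^{\kappa_k}.$$

We must show $\mathcal R_k\asymp\rho_k\varepsilon^2$. We use the identities $2-p=2/\mu$ and $\gamma=ap\mu$. Let $[D]$ be the smallest dyadic number that is at least $D$.

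### A.1 Preparation: the grid of resolutions

Fix a constant $\Lambda>0$. For $\rho\ge e$, put $\lambda=\log\rho$ and

$$u_1=\rho,\qquad u_{i+1}=\Lambda^i\rho^\mu u_i^\gamma/\lambda.\tag{3}$$

**Lemma 1.** *There are constants $\rho_0,c,C$, depending on $\Lambda$ but not on $n$ or $k$, such that for $\rho\ge\rho_0$:*

*(a) $u_{i+1}\ge\rho u_i$ and $\log u_i\lesssim\gamma^i\lambda$ for all $i$;*

*(b) if $\rho=C\rho_k$, then $\rho u_k^{2b}\ge D_*^{2(a-b)}$;*

*(c) if $\rho=c\rho_k$, then $2^{k+2bd}\rho u_k^{2b}\le D_*^{2(a-b)}$.*

*Proof.* If $u_i\ge\rho^i$, then $u_{i+1}/u_i\ge(\Lambda\rho^{\gamma-1})^i\rho^\mu/\lambda\ge\rho$ for large $\rho$. Induction gives the first claim in (a). Solving (3) gives

$$u_i=\rho^{G_i}\lambda^{-H_i}\Lambda^{J_i},\qquad J_i=\sum_{l<i}l\gamma^{i-1-l}\lesssim\gamma^i\asymp G_i,$$

which gives the second claim.

Raise the inequalities in (b) and (c) to the power $1/(1+2bG_k)$. The right sides become $n^{\alpha_k}$, and the left sides become $\asymp\rho\lambda^{-\kappa_k}$, uniformly in $k$. Put $t=1+\alpha_k\log n$, so that $t-1\le\log\rho_k\le2t$.

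For $\rho=C\rho_k$ we have $\lambda\le(2+\log C)t$, hence $\rho\lambda^{-\kappa_k}\ge Cn^{\alpha_k}/(2+\log C)$.

For $\rho=c\rho_k\ge e$ we have $t\le(2+\log(1/c))\lambda$, hence $\rho\lambda^{-\kappa_k}\le c(2+\log(1/c))n^{\alpha_k}$.

Take $C$ large and $c$ small. ∎

We may enlarge $\rho_0$ below, and we take $C\ge\rho_0$.

### A.2 Upper bound

Take $\Lambda=1/(2\gamma)$ and $\rho=C\rho_k$, with $\rho_0\ge2^d$. In (2) choose

$$D_i=\min\{[D_*u_i],\bar D\},\qquad\bar D=[D_*^{a/b}],\qquad \tau_i^2=C_1\frac{D_{i+1}}n\log\frac{eD_{i+1}}{D_*}.$$

Since $b\ge ap/2$ and $2a+1>2/p$, we have $\bar D\lesssim n^{1-c'}$ for some $c'>0$. Terms of (2) with $D_i=\bar D$ vanish. For the remaining terms,

$$D_*u_i\le D_i<D_{i+1}\lesssim D_*u_{i+1}.$$

Put $g_i=(P_{D_{i+1}}-P_{D_i})f$ and $\zeta_i=\hat g_{D_{i+1}}-\hat g_{D_i}-g_i$. Then

$$\hat f-f=(\hat g_{D_1}-P_{D_1}f)+\sum_i\big(\mathrm{soft}_{\tau_i}(g_i+\zeta_i)-g_i\big)+(P_{D_k}f-f).$$

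The first term has mean squared norm $\lesssim D_1/n\lesssim\rho\varepsilon^2$. By Lemmas 3 and 1(b), the last has squared norm $\lesssim D_k^{-2b}\le\rho\varepsilon^2$.

For the middle terms, use

$$|\mathrm{soft}_\tau(g+\zeta)-g|\le\min\{|g|,2\tau\}+(|\zeta|-\tau)_+.$$

Lemma 3, Lemma 1(a) and (3) give

$$\|\min\{|g_i|,2\tau_i\}\|_2^2\lesssim\tau_i^{2-p}\|g_i\|_p^p\lesssim(\gamma^i\lambda u_{i+1}\varepsilon^2)^{1/\mu}\,\varepsilon^pu_i^{-ap}=2^{-i/\mu}\rho\varepsilon^2.$$

The function $(K_{D_{i+1}}-K_{D_i})(x,\cdot)$ has supremum and squared $L^2$ norm $\lesssim D_{i+1}$. Apply Lemma 2 to its normalization. Since $\bar D\lesssim n^{1-c'}$, the threshold lies in the Gaussian range of that lemma for $n\ge n_0$. For large $C_1$, Cauchy–Schwarz then gives

$$\mathrm E(|\zeta_i(x)|-\tau_i)_+^2\le(\mathrm E\zeta_i(x)^4)^{1/2}\,\mathrm P(|\zeta_i(x)|>\tau_i)^{1/2}\lesssim\frac{D_{i+1}}n\Big(\frac{D_*}{D_{i+1}}\Big)^3=\varepsilon^2\Big(\frac{D_*}{D_{i+1}}\Big)^2.$$

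The square roots of both bounds are summable in $i$. Minkowski's inequality yields $\mathrm E\|\hat f-f\|_2^2\lesssim\rho\varepsilon^2$. ∎

### A.3 Lower bound

Take $\Lambda=2^{\mu+1}$ and $\rho=c\rho_k$. Below, $c_0$ is a sufficiently small constant.

If $\rho<\rho_0$, the usual bound $\mathcal R_n\gtrsim\varepsilon^2$ suffices. To obtain it, take $D=[D_*]$ and $f=c_0D^{-a}\sum_{Q\in\mathcal Q_D}\beta_Q\phi_Q$ with independent Bernoulli$(1/4)$ coefficients. Then $f\in\mathcal F$ by Lemma 5. Changing the coefficient of the cube containing $x$ changes $f(x)$ by $c_0D^{-a}$. With probability at least $1/2$ over $X$, it moves the mean of $Y$ by $O(c_0)$, so Lemma 6 applies.

From now on $\rho\ge\rho_0$, where $\rho_0^{ap}\ge4$ and $\rho_0\ge2^{d+7}$. Fix a $k$-fold combination $\hat f$ with worst-case risk $R$.

**Step 1: parameters.** Let $D_0=1$ and $D_i=[D_*u_i]$ for $1\le i\le k$. By Lemma 1(a), $D_{i+1}/D_i\ge2^{-d}\rho\ge128$. For $1\le i\le k$, define an amplitude $A_i$ and a mass $m_i$ by

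$$A_i^{2-p}D_i^{-ap}=2^i\rho\varepsilon^2,\qquad m_i=(A_iD_i^a)^{-p}.$$

Then

$$m_iA_i^2=2^i\rho\varepsilon^2,\qquad A_i^2=\varepsilon^2(2^i\rho)^\mu(D_i/D_*)^\gamma.\tag{4}$$

Lemma 1(c) gives $2^i\rho\varepsilon^2\le D_i^{-2b}=\min\{D_i^{-ap},D_i^{-2(a-\delta)}\}$. This is equivalent to

$$A_i\le\min\{1,D_i^{1/p-a}\}.\tag{5}$$

Hence $m_i\ge1/D_i$. Also $m_i\le\rho^{-ap}$, because $A_i\ge\varepsilon$ and $D_i^a\ge\rho^a/\varepsilon$.

Let $v_i\le1$ be the smallest volume of a dyadic cube that is at least $m_i\rho^{ap}$, and put $\omega_i=m_i/v_i$. Then

$$2^{-d}\rho^{-ap}\le\omega_i\le\rho^{-ap}\le1/4.$$

For $i=0$, set $A_0^2=\rho\varepsilon^2\le1$, $v_0=1$ and $m_0=\omega_0=1/4$. From (3) and (4),

$$2^inA_i^2/D_{i+1}\lesssim\log(1/\omega_i)\qquad(0\le i<k).\tag{6}$$

Indeed, the left side is at most $1$ for $i=0$, and at most $2^{d\gamma}\lambda$ otherwise.

**Step 2: priors.** For each $i=0,\dots,k$ we define a prior. Choose a dyadic cube $Q^*$ of volume $v_i$ uniformly at random, and set

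$$f=c_0A_i\Big(\sum_{Q\in\mathcal Q_{D_i},\,Q\subset Q^*}\beta_Q\phi_Q+\sum_{l<i}\ \sum_{Q\in\mathcal Q_{D_l},\,Q\cap Q^*\ne\emptyset}\theta_Q\phi_Q\Big).$$

Cubes are taken half-open. The coefficients are independent, $\beta_Q$ is Bernoulli$(\omega_i)$, and $\theta_Q$ is uniform on $[-2^{l-i+1},2^{l-i+1}]$ for $Q\in\mathcal Q_{D_l}$. Let $\mathcal E$ be the event $\sum_Q\beta_Q\le2m_iD_i+1$.

We claim that $f\in\mathcal F$ on $\mathcal E$. For $i=0$ this is clear, since $f$ is a small constant. For $i\ge1$, (5) gives $\|f\|_\infty\le3^{d+1}c_0$. By Lemma 5(a), level $i$ has Besov quasi-norm $\lesssim c_0A_iD_i^am_i^{1/p}=c_0$. Level $l<i$ has quasi-norm

$$\lesssim c_02^{l-i}A_iD_l^a\max\{v_i,1/D_l\}^{1/p}\lesssim c_02^{l-i}.$$

Here we used

$$A_iD_l^av_i^{1/p}\le(D_{i-1}/D_i)^a\omega_i^{-1/p}\lesssim1,\qquad A_iD_l^{a-1/p}\le A_i\max\{1,D_i^{a-1/p}\}\le1.$$

The $\min\{1,p,q\}$-th power of the quasi-norm is subadditive, so the claim follows for small $c_0$.

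Under the $i$-th prior, define

$$r_i(x,X)=\mathrm E\big[1_{\mathcal E}\,(\hat f(x)-f(x))^2\mid X,\ Q^*\ni x\big].$$

Since $\mathrm P(Q^*\ni x)=v_i$,

$$R\ge v_i\int_\Omega\mathrm E_X\,r_i(x,X)\,dx\qquad(0\le i\le k).\tag{7}$$

**Step 3: an invisible direction.** Fix $x$. Let $Q_l\in\mathcal Q_{D_l}$ contain $x$, and write $\phi_l=\phi_{Q_l}$ and $\phi_l(X)=(\phi_l(x_t))_t\in\mathbb R^n$. By Markov's inequality, with probability at least $1/2$ over $X$,

$$|\phi_l(X)|^2\le3^d2^{l+1}n/D_l\quad\text{for all }1\le l\le k.\tag{8}$$

Fix such an $X$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the span of the $k$ weight vectors $(w_{l,t}(x,X))_t$. Then $\hat f(x)$ depends on $Y$ only through $\Pi Y$. As $\Pi$ has rank at most $k$, there is a nonzero $h\in\mathbb R^{k+1}$ with

$$\Pi\sum_{l=0}^kh_l\phi_l(X)=0.\tag{9}$$

Put $S_l=h_0+\dots+h_l$ and $S_{-1}=0$. Choose $i$ to maximize $4^{-i}|S_i|$. Then $S_i\ne0$ and $|S_l|\le4^{l-i}|S_i|$ for all $l$. In particular $h_i/S_i\in[3/4,5/4]$. After rescaling $h$,

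$$h_i=1,\qquad S_i\ge4/5,\qquad|h_l|\le2\cdot4^{l-i}\quad\text{for all }l.\tag{10}$$

Let $g=c_0A_i\sum_{l\le i}h_l\phi_l$. Every $\phi_l$ equals $1$ at $x$, so $g(x)\ge4c_0A_i/5$.

If $i=k$, then $\Pi g(X)=0$. If $i<k$, then (8)–(10) and $D_{l+1}\ge128D_l$ give

$$|\Pi g(X)|\le c_0A_i\sum_{l>i}|h_l|\,|\phi_l(X)|\lesssim c_0A_i\sqrt{2^in/D_{i+1}}.$$

By (6), for small $c_0$ we have in both cases

$$|\Pi g(X)|^2\le\sigma^2\log(1/\omega_i).\tag{11}$$

**Step 4: testing.** Use the prior with the index $i$ found in Step 3, given $Q^*\ni x$. Condition on all coefficients except $\theta=(\theta_{Q_l})_{l<i}$ and $\beta=\beta_{Q_i}$. By Markov's inequality, with probability at least $1/2$ the other $\beta_Q$ sum to at most $2m_iD_i$. In that case $\mathcal E$ holds for both values of $\beta$.

Pair the configuration $(\theta,0)$ with $(\theta+(h_l)_{l<i},1)$. The two functions differ by $g$. The shifted vector leaves the box on which $\theta$ is uniform with probability at most

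$$\sum_{l<i}\frac{|h_l|}{2^{l-i+2}}\le\frac12 .$$

The members of each remaining pair have prior densities in the ratio $(1-\omega_i):\omega_i$. By (11), Lemma 6 applies to the observation $\Pi Y$. Integrating over the pairs gives

$$r_i(x,X)\ge\frac12\cdot\frac12\cdot\frac{\omega_i\,g(x)^2}4\gtrsim\omega_iA_i^2.$$

By (4) and the choice of $A_0$, this means $2^{-i}v_ir_i(x,X)\gtrsim\rho\varepsilon^2$.

Therefore $\sum_{i=0}^k2^{-i}v_ir_i(x,X)\gtrsim\rho\varepsilon^2$ whenever (8) holds. Multiplying (7) by $2^{-i}$ and summing over $i$ gives $2R\gtrsim\rho\varepsilon^2$. ∎

## B Proof of Theorem 2

In B.1 and B.2, let $D_*=(nM^{-2/q})^{1/(2s+1)}$, so that $\varepsilon_{\rm mix}^2=MD_*/n$. Let $\mathcal Q_{\mathbf j}$ be the partition of $\Omega$ into dyadic rectangles with sides $2^{-j_i}$.

### B.1 Proof of part 1

Choose powers of two with

$$\lambda\asymp1+M/k,\qquad D=2^\ell\asymp D_*\lambda^{2\delta/(2s+1)},$$

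and $\lambda\ge1$. Put $\omega=1/\lambda$ and $A=c_0\sqrt{\lambda D/n}$. There are $M'\asymp M$ indices $\mathbf j$ with $|\mathbf j|=\ell$.

Independently for each such $\mathbf j$, declare a uniformly chosen set of $\omega D$ rectangles of $\mathcal Q_{\mathbf j}$ *active*. This number is an integer for large $n$. Let

$$f=A\sum_{R\ \rm active}\theta_R\phi_R,$$

where the $\theta_R$ are independent with density $\cos^2(\pi\theta/2)$ on $[-1,1]$. By Lemma 5(b),

$$\|f\|_{MB^s_{p,q}}\lesssim AD^s\omega^{1/p}M^{1/q}\asymp c_0.$$

Also $\|f\|_\infty\le3^dAM'=o(1)$. So $f\in\mathcal F_{\rm mix}$ for small $c_0$.

Fix $x$, and let $R_{\mathbf j}\in\mathcal Q_{\mathbf j}$ contain $x$. The set $T=\{\mathbf j:R_{\mathbf j}\text{ is active}\}$ contains each index independently with probability $\omega$. Let $\Phi$ be the $n\times M'$ matrix with columns $\phi_{R_{\mathbf j}}(X)$. We have

$$\int\phi_{R_{\mathbf j}}\phi_{R_{\mathbf j'}}\le3^dD^{-1}2^{-|\mathbf j-\mathbf j'|/2}.$$

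Summing along rows gives $\|\mathrm E\Phi^\top\Phi\|_{\rm op}\lesssim n/D$. Each entry of $\Phi^\top\Phi$ has variance $\lesssim n/D$, so

$$\mathrm E\|\Phi\|_{\rm op}^2\lesssim n/D+M\sqrt{n/D}\lesssim n/D.$$

Let $\Pi$ be as in Step 3 of A.3. It is independent of $T$ and has rank at most $k$. Hence

$$\mathrm E|\Pi\Phi1_T|^2\le\omega^2\,\mathrm E|\Phi\mathbf 1|^2+\omega\,\mathrm E\|\Pi\Phi\|_{\rm HS}^2\lesssim\frac nD\big(\omega^2M+\omega\min\{k,M\}\big)\lesssim\frac nD\,\omega^2M,\tag{12}$$

where the last step uses $\omega M\asymp\min\{k,M\}$.

We now use the van Trees argument (Gill & Levit, 1995). Clipping $\hat f$ to $[-F,F]$ keeps its form and does not increase its risk, so we may assume it is bounded. Given $X$ and the active rectangles, let $\mathcal S$ be the derivative of the joint log-density of $(\theta,\Pi Y)$ in the direction that increases $\theta_{R_{\mathbf j}}$ at unit speed for all $\mathbf j\in T$.

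The prior density vanishes at $\pm1$ and has Fisher information $\pi^2$. Integration by parts and (12) give

$$\mathrm E[(\hat f(x)-f(x))\mathcal S]=A\,\mathrm E|T|=A\omega M',$$

$$\mathrm E\mathcal S^2=\sigma^{-2}A^2\,\mathrm E|\Pi\Phi1_T|^2+\pi^2\omega M'\lesssim\omega M.$$

By Cauchy–Schwarz,

$$\mathrm E(\hat f(x)-f(x))^2\gtrsim A^2\omega M\asymp MD/n\asymp\varepsilon_{\rm mix}^2\lambda^{2\delta/(2s+1)}.$$

Integrating over $x$ proves part 1. ∎

### B.2 Proof of part 2

We withhold the last observation and use $x_n$ to generate independent standard Gaussian variables. Definition 1 allows this, because the weights may depend on $X$. We continue to write $n$ for the remaining sample size.

Use the orthonormal basis of Lemma 4. Let $\theta_\psi=\langle f,\psi\rangle$ and $\hat\theta_\psi=n^{-1}\sum_ty_t\psi(x_t)$, and put $\ell_*=\lceil\log_2D_*\rceil$.

**Low and high levels.** We keep all coefficients with $|\mathbf j|\le\ell_*$. This uses one linear estimator and costs $\lesssim MD_*/n=\varepsilon^2_{\rm mix}$. We discard all coefficients with $|\mathbf j|>\log_2n$. By Lemma 4 this costs $\lesssim Mn^{-sp}$, which is negligible because $sp>2s/(2s+1)$.

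**Layers, groups and cells.** Divide the remaining indices into *layers* $m\le|\mathbf j|-\ell_*<2m$, for $m=1,2,4,\dots$. Lemma 4 and Hölder's inequality, using $q\ge p$, give

$$\sum_{\psi\text{ in layer }m}|\theta_\psi|^p\lesssim(2^mD_*)^{-p(s-\delta)}M^{1-p/q}=n^{p\delta}\varepsilon_{\rm mix}^2\,2^{-mp(s-\delta)}.\tag{13}$$

Fix $\eta\in(0,1]$ with $(4+2d)\eta\delta\le(s-\delta)/2$. For layer $m$, tile $\mathbb N_0^d$ by cubes of side $\lceil\eta m\rceil$. A *group* is a nonempty intersection of such a cube with the layer.

The cubes that meet the layer lie in a slab containing $\lesssim mM$ lattice points. So the layer has $\lesssim Mm^{1-d}$ groups. Since $d\ge2$ and $m$ runs over powers of two, there are $O(M)$ groups in total.

Consider a group whose cube has lowest corner $\mathbf j^0$. Each basis function of the group is supported in one dyadic rectangle with sides $2^{-(j_i^0-1)_+}$. The functions of the group supported in the same rectangle form a *cell*. A cell in layer $m$ has at most

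$$B=(4r)^d2^{2d\eta m}$$

elements, and the layer has $\lesssim n\varepsilon_{\rm mix}^22^{2m}$ cells.

**The estimator.** Put $L=2^{\eta m}$ and $\tau=L^2\sqrt{B/n}$. For a cell with empirical coefficient vector $\hat\theta$, take a standard Gaussian vector $Z$ of the same length. Keep the entire cell if $|\langle Z,\hat\theta\rangle|>\tau$, and discard it otherwise.

At a given $x$, only one cell of each group contributes. It requires two linear estimators, namely $\langle Z,\hat\theta\rangle$ and $\sum_\psi\hat\theta_\psi\psi(x)$. Thus the estimator is an $O(M)$-fold combination.

**The risk.** By Parseval's identity, the risk splits over cells. With $z=\hat\theta-\theta$, a cell contributes

$$\mathrm E\,|z|^21_{\rm keep}+|\theta|^2\,\mathrm P(\text{discard}).$$

Lemma 2 and Minkowski's inequality give $\mathrm E|z|^l\lesssim(B/n)^{l/2}$ for every fixed $l\ge2$. There are two cases.

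*Case $|\theta|\le\tau/L$.* Markov's inequality gives $\mathrm P(\text{keep})\lesssim L^{-l}$. By Cauchy–Schwarz, the contribution is $\lesssim(B/n)L^{-l/2}+\tau^{2-p}|\theta|^p$.

*Case $|\theta|>\tau/L$.* Here $\mathrm E|z|^2\lesssim B/n\le\tau^{2-p}|\theta|^p$. Since $\mathrm P(\text{discard}\mid\hat\theta)\le\tau/|\hat\theta|$,

$$|\theta|^2\,\mathrm P(\text{discard})\le4\,\mathrm E|z|^2+\min\{|\theta|^2,2\tau|\theta|\}\lesssim\tau^{2-p}|\theta|^p,$$

where the last step uses $1\le p<2$.

In both cases $|\theta|^p\le\sum_\psi|\theta_\psi|^p$. By (13) and $2-p=2p\delta$, layer $m$ contributes at most a constant times

$$\varepsilon_{\rm mix}^2\Big((L^4B)^{p\delta}2^{-mp(s-\delta)}+2^{2m}BL^{-l/2}\Big)\lesssim\varepsilon^2_{\rm mix}\big(2^{-mp(s-\delta)/2}+2^{-m}\big),$$

provided that $\eta l/2\ge3+2d\eta$. Summing over $m$ proves part 2. ∎

### B.3 Proof of part 3

For the lower bound, consider functions of the first coordinate only. Their m-Besov norm is their one-dimensional Besov norm. The argument of A.3 conditions on $(x,X)$, so it applies unchanged with $a=s$ and with intervals $Q$ replaced by slabs $Q\times[0,1]^{d-1}$.

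For the upper bound, repeat A.2 with $a=s$, resolutions $D=2^\ell$, and $P_D=\sum_{|\mathbf j|\le\ell}E_{\mathbf j}$. By Lemma 4, both estimates of Lemma 3 hold with an extra factor $(1+\ell)^{d-1}$.

Each $\zeta_i$ is now a sum of at most $N\lesssim(\log n)^d$ terms $\zeta_{\mathbf j}$, each satisfying the tail bound used in A.2. Replace $\tau_i$ by $N\tau_i$ and use

$$\Big(\Big|\sum_{\mathbf j}\zeta_{\mathbf j}\Big|-N\tau_i\Big)_+\le\sum_{\mathbf j}(|\zeta_{\mathbf j}|-\tau_i)_+.$$

Every bound in A.2 changes by at most a fixed power of $\log n$. ∎

## C Auxiliary lemmas

**Lemma 2 (Noise).** *Let $\|f\|_\infty\le F$, $\|\varphi\|_2\lesssim1$ and $\|\varphi\|_\infty^2\lesssim D$, with $1\le D\le n$. Then $z=n^{-1}\sum_ty_t\varphi(x_t)-\langle f,\varphi\rangle$ satisfies*

$$\mathrm P(\sqrt n\,|z|>u)\le2\exp\big(-c\min\{u^2,u\sqrt{n/D}\}\big).$$

*In particular, $\mathrm E|z|^l\lesssim n^{-l/2}$ for every fixed $l$.*

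*Proof.* For integers $l\ge2$ we have $\mathrm E|y_t\varphi(x_t)|^l\le l!\,C^lD^{(l-2)/2}$. Apply Bernstein's inequality. ∎

**Lemma 3 (Projections).** *For $f\in\mathcal F$ and $a>\delta$,*

$$\|f-P_Df\|_p\lesssim D^{-a},\qquad\|f-P_Df\|_2\lesssim D^{-b}.$$

*Proof.* We use the following estimate of DeVore & Popov (1988), valid for all $p>0$. There are piecewise polynomials $f_j$ of coordinate degree $<r$ on $\mathcal Q_{2^{jd}}$ with

$$\|f-f_j\|_p\lesssim w_{r,p}(f,2^{-j})\lesssim2^{-js}.$$

Let $q_j=f_j-f_{j-1}$ and $D=2^{ld}$. Equivalence of norms on polynomials gives $\|q_j\|_2\lesssim2^{-jd(a-\delta)}$. So $f=f_l+\sum_{j>l}q_j$ in $L^2$, and $\|f-P_Df\|_2\lesssim D^{-(a-\delta)}$.

For $p\ge1$, $P_D$ is uniformly bounded on $L^p$, which gives the first claim. For $p<1$ and $j>l$,

$$\|P_Dq_j\|_p^p\lesssim\sum_{Q\in\mathcal Q_D}|Q|^{1-p}\|q_j\|_{L^1(Q)}^p\lesssim2^{(j-l)d(1-p)}\|q_j\|_p^p.$$

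The sum over $j>l$ is $\lesssim D^{-ap}$, because $a>1/p-1$. This gives the first claim again.

Finally, $P_D$ is uniformly bounded on $L^\infty$. Hence $\|f-P_Df\|_2^2\lesssim\|f-P_Df\|_p^p\lesssim D^{-ap}$. ∎

In one dimension, let $E_j=P_{2^j}-P_{2^{j-1}}$ for $j\ge1$, and $E_0=P_1$. Put $E_{\mathbf j}=E_{j_1}\otimes\dots\otimes E_{j_d}$. The ranges of the $E_{\mathbf j}$ decompose $L^2(\Omega)$ orthogonally. The range of $E_{\mathbf j}$ has an orthonormal basis consisting of $r^d$ functions on each dyadic rectangle with sides $2^{-(j_i-1)_+}$, each bounded by $C2^{|\mathbf j|/2}$ (Alpert, 1993).

**Lemma 4 (Mixed coefficients).** *Let $1\le p<2$, $s>\delta$ and $f\in\mathcal F_{\rm mix}$. Let $\theta_{\mathbf j}$ be the coefficient vector of $E_{\mathbf j}f$ in this basis. Then*

$$\big\|(2^{(s-\delta)|\mathbf j|}\|\theta_{\mathbf j}\|_p)_{\mathbf j}\big\|_{\ell^q}\lesssim1,\qquad\|E_{\mathbf j}f\|_p\lesssim2^{-s|\mathbf j|},\qquad\|E_{\mathbf j}f\|_2\lesssim2^{-|\mathbf j|\max\{s-\delta,\,sp/2\}}.$$

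*Proof.* The $E_j$ are uniformly bounded on $L^p$ and $L^\infty$. For $j\ge1$, $E_j$ annihilates piecewise polynomials of degree $<r$ at level $j-1$. Whitney's theorem with the averaged modulus of smoothness (DeVore & Lorentz, 1993, Chapters 6 and 12) therefore gives

$$\|E_jg\|_p^p\lesssim2^j\int_0^{2^{-j}}\|\Delta_h^rg\|_p^p\,dh.$$

Apply this successively in the coordinates $I=\{i:j_i\ge1\}$, using Fubini's theorem. The result is $\|E_{\mathbf j}f\|_p\lesssim w^I_{r,p}(f,2^{-\mathbf j})$.

The first two claims follow, since $\|\theta_{\mathbf j}\|_p\asymp2^{\delta|\mathbf j|}\|E_{\mathbf j}f\|_p$. The third follows from $\|\theta_{\mathbf j}\|_2\le\|\theta_{\mathbf j}\|_p$ and $\|E_{\mathbf j}f\|_2^2\lesssim\|E_{\mathbf j}f\|_p^p$. ∎

Fix $\phi\in C_c^\infty((-1,2)^d)$ with $0\le\phi\le1$ and $\phi=1$ on $[0,1]^d$. For a dyadic rectangle $R$, let $\phi_R$ be the translated and rescaled copy of $\phi$ that equals $1$ on $R$ and vanishes outside the concentric rectangle $3R$.

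**Lemma 5 (Bumps).**

*(a) For $0<p,q\le\infty$,*
$$\Big\|\sum_{Q\in\mathcal Q_D}c_Q\phi_Q\Big\|_{B^s_{p,q}}\lesssim D^{a-1/p}\|c\|_p.$$

*(b) For $1\le p,q\le\infty$ and $c_{\mathbf j}=(c_R)_{R\in\mathcal Q_{\mathbf j}}$,*
$$\Big\|\sum_{\mathbf j}\sum_{R\in\mathcal Q_{\mathbf j}}c_R\phi_R\Big\|_{MB^s_{p,q}}\lesssim\big\|(2^{(s-1/p)|\mathbf j|}\|c_{\mathbf j}\|_p)_{\mathbf j}\big\|_{\ell^q}.$$

*Proof.* By smoothness and bounded overlap, the modulus of the sum in (a) at $t$ is

$$\lesssim\min\{1,tD^{1/d}\}^r\,D^{-1/p}\|c\|_p.$$

Since $r>s$, this proves (a).

For (b), let $g_{\mathbf j}=\sum_{R\in\mathcal Q_{\mathbf j}}c_R\phi_R$. For $\mathbf j'\in\mathbb N_0^I$, extended by zeros, the same argument in each coordinate gives

$$2^{s|\mathbf j'|}w^I_{r,p}(g_{\mathbf j},2^{-\mathbf j'})\lesssim2^{-\min\{s,r-s\}|\mathbf j-\mathbf j'|}\,2^{(s-1/p)|\mathbf j|}\|c_{\mathbf j}\|_p.$$

Sum over $\mathbf j$ and apply Young's convolution inequality. ∎

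**Lemma 6 (Two points with unequal weights).** *Let $P_0,P_1$ be Gaussian laws on a Euclidean space with covariance $\sigma^2\mathrm{Id}$, whose means are at distance $\Delta$. If $0<\omega\le1/4$ and $\Delta^2\le\sigma^2\log(1/\omega)$, then every statistic $T$ and all $t_0,t_1\in\mathbb R$ satisfy*

$$(1-\omega)\,\mathrm E_0(T-t_0)^2+\omega\,\mathrm E_1(T-t_1)^2\ge\omega(t_1-t_0)^2/4.$$

*Proof.* Under $P_1$, the median of $\log(dP_1/dP_0)$ is $\Delta^2/(2\sigma^2)$. This is at most $\log((1-\omega)/\omega)$, because $\omega\le(1-\omega)^2$. Hence

$$\int\min\{(1-\omega)\,dP_0,\ \omega\,dP_1\}\ge\omega/2.$$

Combine this with $(T-t_0)^2+(T-t_1)^2\ge(t_1-t_0)^2/2$. ∎
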